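# A Short Proof for Fast Principal Component Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li showed that principal component projection and regression, with a threshold tolerance of $1\pm\gamma$, need only $\widetilde O(\gamma^{-1})$ calls to an approximate ridge regression solver. We give a short elementary proof of this theorem, for their algorithms, with or without an eigengap.

The proof rests on one exact formula for the error of their polynomial approximation to the sign function. The formula replaces all of the approximation theory in the original argument. It also shows that their polynomial already attains the optimal degree $O(\gamma^{-1}\log(1/\varepsilon))$.

## 1 Introduction

Directions in which a dataset varies little are often treated as noise. For a data matrix $\mathbf A$ and a threshold $\lambda$, this leads to two basic tasks.

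> Principal component projection (PCP): keep the part of a vector that lies in the eigenspaces of $\mathbf A^\top\mathbf A$ with eigenvalue at least $\lambda$.
>
> Principal component regression (PCR): solve least squares within those eigenspaces.

Both tasks are easy after a principal component analysis (PCA), but the cost of PCA grows with the number of components kept.

### 1.1 Approximating PCP Without PCA

Frostig, Musco, Musco and Sidford [7] avoided PCA by reducing both tasks to ridge regression, that is, to applying $(\mathbf A^\top\mathbf A+\lambda\mathbf I)^{-1}$ approximately. Suppose that components with eigenvalue in $(1\pm\gamma)\lambda$ may be kept only in part. Then their method reaches accuracy $\varepsilon$ for PCP with $O(\gamma^{-2}\log(1/\varepsilon))$ ridge calls. The main theorem of Allen-Zhu and Li [1, Theorems 7.3 and 7.4] says that their algorithms `QuickPCP` and `QuickPCR` need only

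$$\boxed{O\big(\gamma^{-1}\log\tfrac1{\gamma\varepsilon}\big)\text{ calls for PCP}\quad\text{and}\quad O\big(\gamma^{-1}\log\tfrac1{\gamma\lambda\varepsilon}\big)\text{ calls for PCR.}}$$

Each call may have error $\mathsf{poly}(\gamma\varepsilon)$ for PCP and $\mathsf{poly}(\gamma\lambda\varepsilon)$ for PCR. This is the theorem we reprove.

### 1.2 From PCP to Polynomial Approximation

One ridge call multiplies a vector by $\mathbf S=(\mathbf A^\top\mathbf A+\lambda\mathbf I)^{-1}(\mathbf A^\top\mathbf A-\lambda\mathbf I)$, and the desired projection is $\frac12(\mathbf I+\operatorname{sgn}(\mathbf S))$. `QuickPCP` replaces $\operatorname{sgn}(x)$ by

$$g_n(x)=x\,q_n(1+\kappa-2x^2),$$

where $\kappa=\Theta(\gamma^2)$ and $q_n$ is the degree-$n$ Chebyshev interpolant of $\big(\frac{1+\kappa-y}2\big)^{-1/2}$.

**Main Challenges.** An analysis has to establish three things.

- **Approximation.** The polynomial $g_n$ must be close to $\operatorname{sgn}$ away from zero and bounded by $1$ near zero. In [1], the first property comes from the convergence theorem for functions analytic in a Bernstein ellipse. The second needs a separate argument, using positivity of Chebyshev coefficients, aliasing, and convergence of derivatives of all orders.
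- **Stability.** The polynomial $q_n$ is evaluated, with noise, at a matrix whose spectrum can leave $[-1,1]$. In [1], this takes a sharp decay estimate for the coefficients and a double induction.
- **Regression.** An approximate projection must yield an approximate regression vector. In [1], this takes a four-step argument that follows three spectral components of the iterates.

### 1.3 Our Results and Main Ideas

We prove the theorem with explicit constants (Theorems 6.2 and 6.3). There is one idea for each challenge.

**One error formula.** For every $x>0$ there is a $\vartheta\in[0,1]$ such that

$$1-g_n(x)=\vartheta\cdot\frac{\mathcal T_{n+1}(1+\kappa-2x^2)}{\mathcal T_{n+1}(1+\kappa)},\tag{1.1}$$

where $\mathcal T_{n+1}$ is the Chebyshev polynomial. Away from zero, the numerator is at most $1$ in absolute value and the denominator is exponentially large. Near zero, the ratio lies in $[0,1]$. So both approximation properties follow at once. The proof of (1.1) uses only the arctangent integral and the uniqueness of polynomial interpolation.

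**Growth outside $[-1,1]$ is affordable.** The spectrum exceeds $1$ by at most $\kappa$, so noise grows by at most $\mathsf{poly}(n)\,e^{O(\gamma n)}$. For the values of $n$ in the theorem, this is a polynomial factor, which the theorem allows. No decay estimate for the coefficients is needed.

**Regression is a scalar inequality.** Up to a small error, the regression output $x$ satisfies $\mathbf Ax=F(\mathbf A\mathbf A^\top)b$ for an explicit function $F$. It is then enough to compare $F$ with a step function pointwise.

Formula (1.1) also removes $\gamma$ from the logarithm in both call counts. We do not reprove the general auxiliary lemmas of [1], because the main theorem turns out not to need them.

### 1.4 Related Work

The algorithms and the gap-free definitions are from [1]. The use of ridge regression and the loop that turns PCP into PCR are from [7].

The argument for (1.1) is adapted from van den Eshof, Frommer, Lippert, Schilling and van der Vorst [13, Theorem 6]. They use the same integral and the same monotonicity to bound the error of a Lanczos approximation of the sign function by a conjugate gradient residual. Their interpolation nodes are Ritz values. We use Chebyshev nodes and retain the sign of the error, which is what handles eigenvalues near the threshold. Integral formulas of this kind are classical for Stieltjes functions; see [2, 8]. Treating the errors of Clenshaw's recurrence as perturbed coefficients is also classical [3, 5], and is used in [1] too.

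There are other routes to $\widetilde O(\gamma^{-1})$ calls. Musco, Musco and Sidford [11] use the Lanczos method. Their proof builds on Paige's finite-precision analysis and takes an approximating polynomial as an input. One can also evaluate a different bounded approximation of $\operatorname{sgn}$ by a Chebyshev recurrence. Such approximations of optimal degree are known, through Jackson's theorem and amplification [4] or through the error function [10]; see also [12]. These routes lead to different algorithms, and they still need a reduction from PCR to PCP. Jin and Sidford [9] obtain faster running times in some regimes by using Zolotarev's rational functions and a different oracle.

**Roadmap.**

- Section 2 fixes notation and collects elementary facts.
- Section 3 defines approximate PCP and PCR and reduces both to applying an approximate step function.
- Section 4 proves (1.1).
- Section 5 bounds the noise in Clenshaw's recurrence.
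- Section 6 states the algorithms and proves the main theorems.

## 2 Preliminaries

Throughout, $\mathbf A\in\mathbb R^{d'\times d}$ has $\|\mathbf A\|\le1$, and $\lambda,\gamma,\varepsilon\in(0,1)$. Norms are Euclidean or spectral unless marked otherwise, and $\log$ is the natural logarithm. Put

$$\mathbf C=\mathbf A^\top\mathbf A,\qquad \mathbf R=(\mathbf C+\lambda\mathbf I)^{-1},\qquad \mathbf S=\mathbf R(\mathbf C-\lambda\mathbf I).$$

The spectrum of $\mathbf C$ lies in $[0,1]$, so $\mathbf S$, $\lambda\mathbf R$ and $\mathbf C-\lambda\mathbf I$ all have norm at most $1$. Let $\nu_1,\dots,\nu_d$ be an orthonormal eigenbasis of $\mathbf C$, with eigenvalues $\lambda_1,\dots,\lambda_d$. Let $\mathbf P_\mu$ be the orthogonal projection onto the span of the $\nu_i$ with $\lambda_i\ge\mu$. A function of a symmetric matrix acts on its eigenvalues.

### 2.1 Ridge Regression

**Definition 2.1.** A routine `ApxRidge` is an *$\varepsilon'$-approximate ridge solver* if $\|\mathtt{ApxRidge}(u)-\mathbf Ru\|\le\varepsilon'\|u\|$ for all $u\in\mathbb R^d$.

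The routine need not be linear, and we use the inequality only on the calls actually made. As in [1], all other arithmetic is exact.

### 2.2 Chebyshev Polynomials

The polynomials $\mathcal T_k$ and $\mathcal U_k$ both obey $p_{k+1}(y)=2y\,p_k(y)-p_{k-1}(y)$. The initial values are $\mathcal T_0=1$, $\mathcal T_1=y$ and $\mathcal U_{-1}=0$, $\mathcal U_0=1$. For $y=\frac12(z+z^{-1})$, induction gives

$$\mathcal T_k(y)=\tfrac12(z^k+z^{-k}),\qquad \mathcal U_k(y)=\sum_{j=0}^kz^{k-2j},\qquad \mathcal T_k(y)=\mathcal U_k(y)-y\,\mathcal U_{k-1}(y).\tag{2.1}$$

Taking $|z|=1$ or $z\ge1$ yields the following.

**Fact 2.2.** *We have $|\mathcal T_k|\le1$ on $[-1,1]$, and $\mathcal T_k$ is positive and nondecreasing on $[1,\infty)$. For $\theta\ge0$, we have $\mathcal T_k(\cosh\theta)\ge\frac12e^{k\theta}$, and $|\mathcal U_k|\le(k+1)e^{k\theta}$ on $[-1,\cosh\theta]$.*

The zeros of $\mathcal T_{n+1}$ are $y_j=\cos\frac{(j+1/2)\pi}{n+1}$ for $0\le j\le n$. The *Chebyshev interpolant* of $f$ is the unique polynomial of degree at most $n$ that agrees with $f$ at these points. By orthogonality of the discrete cosine transform, it equals

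$$\sum_{k=0}^nc_k\mathcal T_k,\qquad\text{where}\quad c_k=\frac{2-\mathbb 1[k=0]}{n+1}\sum_{j=0}^nf(y_j)\mathcal T_k(y_j).\tag{2.2}$$

### 2.3 Noisy Recurrences

For a finite sequence of vectors $v=(v_j)$, write $\|v\|_\infty=\max_j\|v_j\|$. One standard perturbation bound covers the loops of both algorithms.

**Fact 2.3.** *Let $G$ be a linear map on such sequences, with operator norm at most $K$. Suppose that $v=G(a+\Delta)$, where $\|\Delta\|_\infty\le\eta\|v\|_\infty$ and $K\eta\le\frac12$. Then*

$$\|v\|_\infty\le2K\|a\|_\infty\qquad\text{and}\qquad\|v-Ga\|_\infty\le2K^2\eta\|a\|_\infty.$$

*Proof.* We have $\|v\|_\infty\le K\|a\|_\infty+\frac12\|v\|_\infty$ and $\|v-Ga\|_\infty\le K\eta\|v\|_\infty$. □

## 3 Approximate PCP and PCR

### 3.1 Notions of Approximation

The first two definitions are those of [1].

**Definition 3.1.** An algorithm $\mathcal B$ is *$(\gamma,\varepsilon)$-approximate PCP* if, for every $\chi\in\mathbb R^d$, its output $\xi=\mathcal B(\chi)$ satisfies

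1. $\|\mathbf P_{(1+\gamma)\lambda}(\xi-\chi)\|\le\varepsilon\|\chi\|$;
2. $\|(\mathbf I-\mathbf P_{(1-\gamma)\lambda})\xi\|\le\varepsilon\|\chi\|$;
3. $|\langle\nu_i,\xi-\chi\rangle|\le|\langle\nu_i,\chi\rangle|+\varepsilon\|\chi\|$ whenever $\lambda_i\in[(1-\gamma)\lambda,(1+\gamma)\lambda]$.

**Definition 3.2.** For $b\in\mathbb R^{d'}$, let $x^*=\mathbf C^\dagger\mathbf P_{(1+\gamma)\lambda}\mathbf A^\top b$, where $\dagger$ denotes the pseudo-inverse. An algorithm is *$(\gamma,\varepsilon)$-approximate PCR* if, for every $b$, its output $x$ satisfies

1. $\|(\mathbf I-\mathbf P_{(1-\gamma)\lambda})x\|\le\varepsilon\|b\|$;
2. $\|\mathbf Ax-b\|\le\|\mathbf Ax^*-b\|+\varepsilon\|b\|$.

The *eigengap assumption* says that no $\lambda_i$ lies strictly between $(1-\gamma)\lambda$ and $(1+\gamma)\lambda$. In that case $\mathbf P_{(1+\gamma)\lambda}=\mathbf P_\lambda$, so $x^*$ is the exact PCR solution at threshold $\lambda$.

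We derive all the guarantees from one property.

**Definition 3.3.** Let $\delta\in(0,1]$. A function $h\colon[0,1]\to[-\delta,1+\delta]$ is a *$\delta$-step* if

$$|h(t)|\le\delta\ \text{ for }t\le(1-\gamma)\lambda,\qquad|1-h(t)|\le\delta\ \text{ for }t\ge(1+\gamma)\lambda.$$

An algorithm $\mathcal B$ is a *$\delta$-filter* if there is a $\delta$-step $h$ such that $\|\mathcal B(\chi)-h(\mathbf C)\chi\|\le\delta\|\chi\|$ for all $\chi$.

**Fact 3.4.** *A $\delta$-filter is $(\gamma,2\delta)$-approximate PCP. Under the eigengap assumption, it also satisfies $\|\mathcal B(\chi)-\mathbf P_\lambda\chi\|\le2\delta\|\chi\|$.*

*Proof.* The matrix $h(\mathbf C)$ multiplies the $\nu_i$-coordinate by $h(\lambda_i)$. Hence $h(\mathbf C)\chi$ meets each requirement with error $\delta\|\chi\|$; for property 3, use $|1-h|\le1+\delta$. Passing to $\mathcal B(\chi)$ adds at most $\delta\|\chi\|$. □

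### 3.2 Reduction from PCR to PCP

`QuickPCR` turns a projection routine $\mathcal B$ into a regression routine by computing

$$s_0=\mathcal B(\mathbf A^\top b),\qquad p=\mathtt{ApxRidge}(s_0),\qquad s_j=\lambda\cdot\mathtt{ApxRidge}(s_{j-1})+p\quad(1\le j\le m).\tag{3.1}$$

**Lemma 3.5.** *Let $\mathcal B$ be a $\delta$-filter, let $\varepsilon'\le\frac{\delta}{12(m+1)}$, and put $L=(m+1)/\lambda$. Then*

- *(a) $\|(\mathbf I-\mathbf P_{(1-\gamma)\lambda})s_m\|\le3L\delta\|b\|$;*
- *(b) $\|\mathbf As_m-b\|\le\|\mathbf Ax^*-b\|+(3L\delta+2^{-m})\|b\|$;*
- *(c) under the eigengap assumption, $\|s_m-x^*\|\le(3L\delta+2^{-m}/\lambda)\|b\|$.*

*Proof.* Put $\rho=\lambda/(t+\lambda)$. With exact ridge calls, the loop would send $s_0$ to $\phi(\mathbf C)s_0$, where

$$\phi(t)=\rho^m+\frac{1+\rho+\dots+\rho^{m-1}}{t+\lambda}.$$

On $[0,1]$ we have $0\le\phi\le L$ and $t\phi(t)=1-(1-t)\rho^m\in[0,1]$.

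To account for noise, let $(Ga)_j=\sum_{i=0}^j(\lambda\mathbf R)^{j-i}a_i$, so that $\|G\|\le m+1$. Then $s=G(a+\Delta)$, where $a=(s_0,\mathbf Rs_0,\dots,\mathbf Rs_0)$ and $\|\Delta\|_\infty\le2\varepsilon'\|s\|_\infty$. Also $\|a\|_\infty\le\|s_0\|/\lambda\le3\|b\|/\lambda$. Fact 2.3 gives

$$\|s_m-\phi(\mathbf C)s_0\|\le12(m+1)\varepsilon'L\|b\|\le L\delta\|b\|.$$

Let $h$ be the $\delta$-step of $\mathcal B$. Since $s_0$ is within $\delta\|b\|$ of $h(\mathbf C)\mathbf A^\top b$, we get

$$\|s_m-\bar x\|\le2L\delta\|b\|,\qquad\text{where}\quad\bar x=\phi(\mathbf C)h(\mathbf C)\mathbf A^\top b.$$

It therefore suffices to prove the three claims for $\bar x$, with $L\delta$ in place of $3L\delta$.

(a) For $t\le(1-\gamma)\lambda$ we have $|\phi h|\le L\delta$.

(b) Let $F(t)=t\phi(t)h(t)$ and $H(t)=\mathbb 1[t\ge(1+\gamma)\lambda]$. By the singular value decomposition, $\mathbf A\bar x=F(\mathbf A\mathbf A^\top)b$ and $\mathbf Ax^*=H(\mathbf A\mathbf A^\top)b$. Everywhere on $[0,1]$ we have $F\in[-\delta,1+\delta]$. Where $H=1$ we have $\rho\le\frac12$, so $|1-F|\le|1-t\phi|+|1-h|\le2^{-m}+\delta$. Thus

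$$|1-F|\le|1-H|+\delta+2^{-m}\quad\text{on }[0,1].$$

Apply this coordinatewise in an eigenbasis of $\mathbf A\mathbf A^\top$ and use the triangle inequality.

(c) Each eigenvalue $t$ of $\mathbf C$ is of one of two kinds. If $t\le(1-\gamma)\lambda$, then $|\phi h|\le L\delta$. If $t\ge(1+\gamma)\lambda$, then $|\phi h-1/t|=|1-F|/t\le L\delta+2^{-m}/\lambda$. □

## 4 The Polynomial Approximation of $\operatorname{sgn}(x)$

From now on, fix an integer $n\ge1$ and put

$$N=n+1,\qquad\alpha=\frac\gamma{2+\gamma},\qquad\kappa=2\alpha^2,\qquad\delta=e^{-\gamma N/2}.$$

Then $1+\kappa=\cosh\theta$ for $\theta=2\operatorname{arcsinh}\alpha$. Since $\frac\alpha{1+\alpha}\le\log(1+\alpha)\le\operatorname{arcsinh}\alpha\le\alpha$, we have $\gamma/2\le\theta\le\gamma$. Fact 2.2 now gives

$$\mathcal T_N(1+\kappa)\ge\frac1{2\delta},\qquad\text{and}\qquad|\mathcal U_k|\le\frac N{\delta^2}\ \text{ on }[-1,1+\kappa]\text{ for }k\le n.\tag{4.1}$$

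Let $q_n=\sum_kc_k\mathcal T_k$ be the Chebyshev interpolant of $f(y)=\big(\frac{1+\kappa-y}2\big)^{-1/2}$, and let $g_n(x)=x\,q_n(1+\kappa-2x^2)$. On $[-1,1]$ we have $0<f\le1/\alpha$, so (2.2) gives

$$|c_k|\le2/\alpha\le6/\gamma.\tag{4.2}$$

**Lemma 4.1** (error formula). *Let $\omega(t)=\mathcal T_N(1+\kappa-2t)$. For every $x>0$ there is a $\vartheta\in[0,1]$ such that $1-g_n(x)=\vartheta\,\omega(x^2)/\omega(0)$.*

*Proof.* For $t>0$ we have $t^{-1/2}=\frac2\pi\int_0^\infty\frac{du}{t+u^2}$. By Fact 2.2, $\omega(-u^2)\ge\omega(0)>0$ for all real $u$. Define

$$Q(t)=\frac2\pi\int_0^\infty\Big(1-\frac{\omega(t)}{\omega(-u^2)}\Big)\frac{du}{t+u^2}.\tag{4.3}$$

The bracket vanishes at $t=-u^2$, so the integrand is a polynomial in $t$ of degree at most $n$. Its coefficients are continuous in $u$ and are $O(u^{-2})$ as $u\to\infty$. Hence $Q$ is also a polynomial of degree at most $n$.

At each of the $n+1$ zeros $t_j=(1+\kappa-y_j)/2>0$ of $\omega$, the bracket equals $1$, so $Q(t_j)=t_j^{-1/2}=f(y_j)$. By uniqueness of interpolation, $Q(t)=q_n(1+\kappa-2t)$. Therefore

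$$1-g_n(x)=1-xQ(x^2)=\frac{\omega(x^2)}{\omega(0)}\int_0^\infty\frac{\omega(0)}{\omega(-u^2)}\cdot\frac{2x\,du}{\pi(x^2+u^2)}.$$

The last integral averages numbers in $[0,1]$ against a probability density. □

**Theorem 4.2.** *We have $|g_n(x)-\operatorname{sgn}(x)|\le2\delta$ for $\alpha\le|x|\le1$, and $|g_n(x)|\le1$ for $|x|\le\alpha$. Consequently, $h(t)=\frac12\big(1+g_n\big(\frac{t-\lambda}{t+\lambda}\big)\big)$ is a $\delta$-step.*

*Proof.* Since $g_n$ is odd, we may take $x>0$. Put $y=1+\kappa-2x^2$ and apply Lemma 4.1.

- If $\alpha\le x\le1$, then $y\in[-1,1]$, so $|\omega(x^2)|\le1$. By (4.1), $|1-g_n(x)|\le2\delta$.
- If $x\le\alpha$, then $y\in[1,1+\kappa]$, so $0<\omega(x^2)\le\omega(0)$. Hence $g_n(x)\in[0,1]$.

Finally, $\frac{t-\lambda}{t+\lambda}$ lies in $[-1,1]$. It is at least $\alpha$ for $t\ge(1+\gamma)\lambda$, and at most $-\alpha$ for $t\le(1-\gamma)\lambda$. □

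## 5 Stable Computation of Matrix Chebyshev Polynomials

Let $\mathbf M=(1+\kappa)\mathbf I-2\mathbf S^2$. Its spectrum lies in $[-1,1+\kappa]$, and in particular $\|\mathbf M\|\le2$. Let $\mathcal M$ be a routine with $\|\mathcal M(u)-\mathbf Mu\|\le\eta\|u\|$ for all $u$. Clenshaw's recurrence for $q_n(\mathbf M)\chi$ is

$$v_{n+1}=0,\qquad v_n=c_n\chi,\qquad v_r=2\mathcal M(v_{r+1})-v_{r+2}+c_r\chi\quad(r=n-1,\dots,0).\tag{5.1}$$

Its output is $w=v_0-\mathcal M(v_1)$, where $\mathcal M(v_1)$ is reused from the last step.

**Lemma 5.1.** *Let $K=N^2/\delta^2$ and $c=6/\gamma$. If $\eta\le\frac1{4K}$, then*

$$\|w-q_n(\mathbf M)\chi\|\le14K^2\eta c\|\chi\|\qquad\text{and}\qquad\|w\|\le8Kc\|\chi\|.$$

*Proof.* Consider the exact recurrence $v_r=2\mathbf Mv_{r+1}-v_{r+2}+a_r$ for $r=n,\dots,0$, started from $v_{n+1}=v_{n+2}=0$. By the definition of $\mathcal U_k$, its solution is

$$(Ga)_r=\sum_{k=r}^n\mathcal U_{k-r}(\mathbf M)a_k.$$

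By (4.1), $\|G\|\le K$. Take $a_k=c_k\chi$. Then $\|a\|_\infty\le c\|\chi\|$ by (4.2), and $(Ga)_0-\mathbf M(Ga)_1=q_n(\mathbf M)\chi$ by (2.1).

The computed sequence (5.1) is $v=G(a+\Delta)$ with $\|\Delta\|_\infty\le2\eta\|v\|_\infty$. Fact 2.3 gives $\|v\|_\infty\le2Kc\|\chi\|$ and $\|v-Ga\|_\infty\le4K^2\eta c\|\chi\|$. The claims follow from

$$\|w-q_n(\mathbf M)\chi\|\le3\|v-Ga\|_\infty+\eta\|v\|_\infty\qquad\text{and}\qquad\|w\|\le4\|v\|_\infty.\qquad\square$$

## 6 Algorithms and Main Theorems for PCP and PCR

### 6.1 The Pseudocode

These are Algorithms 1–3 of [1], in our notation.

> **`MultS`$(u)$.** Return $\mathtt{ApxRidge}(\mathbf Cu-\lambda u)$.
>
> **`QuickPCP`$(\chi)$.** Run (5.1) with $\mathcal M(u)=(1+\kappa)u-2\,\mathtt{MultS}(\mathtt{MultS}(u))$ to obtain $w$. Return $\frac12(\chi+\mathtt{MultS}(w))$.
>
> **`QuickPCR`$(b)$.** Run (3.1) with $\mathcal B=\mathtt{QuickPCP}$. Return $s_m$.

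`QuickPCP` makes $2n+1$ ridge calls, and `QuickPCR` makes $2n+m+2$.

The code in [1] starts with the line $\gamma\leftarrow\max\{\gamma,\frac{\log n}n\}$, for users who do not supply $\gamma$. We omit it. It has no effect when $n\ge\frac2\gamma\log\frac2\gamma$, because then $\log n=\log\frac{\gamma n}2+\log\frac2\gamma\le\gamma n$. This covers the values of $n$ in the theorems of [1].

### 6.2 The Main Theorems

Assume from now on that `ApxRidge` is $\varepsilon'$-approximate, with $\varepsilon'\le\gamma^5\delta^9/600$. Equivalently,

$$\log\frac1{\varepsilon'}\ \ge\ \frac92\,\gamma(n+1)+5\log\frac1\gamma+\log600.\tag{6.1}$$

**Lemma 6.1.** *Under (6.1), `QuickPCP` is a $\delta$-filter.*

*Proof.* Since $\gamma N\delta=\gamma Ne^{-\gamma N/2}\le1$, we have $K\le\gamma^{-2}\delta^{-4}$. Hence

$$\varepsilon'\le\frac{\gamma\delta}{600K^2}.\tag{6.2}$$

We have $\|\mathtt{MultS}(u)-\mathbf Su\|\le\varepsilon'\|u\|$, because $\|\mathbf C-\lambda\mathbf I\|\le1$. Two applications of `MultS` therefore give $\mathbf S^2u$ with error at most $3\varepsilon'\|u\|$. So Lemma 5.1 applies with $\eta=6\varepsilon'$. As $g_n(\mathbf S)=\mathbf Sq_n(\mathbf M)$, it yields

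$$\|\mathtt{MultS}(w)-g_n(\mathbf S)\chi\|\le\varepsilon'\|w\|+\|w-q_n(\mathbf M)\chi\|\le\frac{(48K+504K^2)\,\varepsilon'}{\gamma}\|\chi\|\le\delta\|\chi\|.$$

Finally, $\frac12(\mathbf I+g_n(\mathbf S))=h(\mathbf C)$ for the $\delta$-step $h$ of Theorem 4.2. □

**Theorem 6.2** (eigengap assumption). *Assume (6.1) and the eigengap assumption.*

- *If $n\ge\frac2\gamma\log\frac2\varepsilon$, then the output $\xi$ of `QuickPCP` satisfies $\|\xi-\mathbf P_\lambda\chi\|\le\varepsilon\|\chi\|$.*
- *If $m\ge\log_2\frac2{\lambda\varepsilon}$ and $n\ge\frac2\gamma\log\frac{6(m+1)}{\lambda\varepsilon}$, then the output $x$ of `QuickPCR` satisfies $\|x-x^*\|\le\varepsilon\|b\|$.*

**Theorem 6.3** (gap-free). *Assume (6.1).*

- *If $n\ge\frac2\gamma\log\frac2\varepsilon$, then `QuickPCP` is $(\gamma,\varepsilon)$-approximate PCP.*
- *If $m\ge\log_2\frac2\varepsilon$ and $n\ge\frac2\gamma\log\frac{6(m+1)}{\lambda\varepsilon}$, then `QuickPCR` is $(\gamma,\varepsilon)$-approximate PCR.*

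*Proof of Theorems 6.2 and 6.3.* By Lemma 6.1, `QuickPCP` is a $\delta$-filter. For PCP, the condition on $n$ gives $2\delta\le\varepsilon$, and Fact 3.4 applies.

For PCR, the condition on $n$ gives $3L\delta\le\varepsilon/2$. In particular $\delta\le\frac1{m+1}$, so $\varepsilon'\le\frac{\delta^2}{600}\le\frac\delta{12(m+1)}$ and Lemma 3.5 applies. The conditions on $m$ bound the remaining terms, $2^{-m}/\lambda$ and $2^{-m}$ respectively, by $\varepsilon/2$. □

**Recovering the statements of [1].** Let $\varepsilon\le\frac12$.

- For PCP, take $n=\Theta(\gamma^{-1}\log\frac1{\gamma\varepsilon})$. The right side of (6.1) is then $\Theta(\log\frac1{\gamma\varepsilon})$, with no dependence on $\lambda$.
- For PCR, take $n=\Theta(\gamma^{-1}\log\frac1{\gamma\lambda\varepsilon})$. The right side of (6.1) is then $\Theta(\log\frac1{\gamma\lambda\varepsilon})$.

These are the call counts and solver accuracies of [1, Theorems 7.3 and 7.4].

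The smallest admissible $n$ and $m$ do slightly better. They give $O(\gamma^{-1}\log\frac1\varepsilon)$ calls for PCP and $O(\gamma^{-1}\log\frac1{\lambda\varepsilon})$ calls for PCR. The first count matches the optimal degree for approximating the sign function [6]. The restriction $\gamma\le\frac23$ of [1, Theorem 7.4] is also unnecessary.

*Remark 6.4.* Theorem 7.3 of [1] prints $m=\Theta(\log\frac1{\gamma\varepsilon})$, whereas Theorem 6.2 has $m=\Theta(\log\frac1{\lambda\varepsilon})$, the value chosen in [1, Appendix A]. This does not affect the order of the call count.

The dependence on $\lambda$ is necessary. Take $d=d'=1$, $\mathbf A=\sqrt{2\lambda}$, $b=1$ and exact ridge calls. In the notation of Lemma 3.5, $|x-x^*|=|1-F(2\lambda)|/\sqrt{2\lambda}$. If $\gamma$ and $m$ are fixed while $\lambda\to0$ and $n\to\infty$, then $F(2\lambda)\to1-3^{-m}$, so the error is unbounded. In the gap-free theorem, the printed value of $m$ suffices.

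## 7 Conclusion

The analysis of `QuickPCP` and `QuickPCR` comes down to three facts.

- One error formula controls the sign approximation, both near the threshold and away from it.
- One perturbation bound controls the noise in both loops.
- One pointwise inequality turns projection into regression.

# Appendix

## A A Milder Accuracy Requirement

This appendix is not needed for the main theorems. Condition (6.1) makes $\varepsilon'$ a higher power of $\varepsilon$ than the proof in [1] does, which costs a constant factor in $\log(1/\varepsilon')$. The integral (4.3) also recovers a linear dependence.

**Lemma A.1.** *For every $\delta'\in[\delta,1]$, `QuickPCP` is a $\delta'$-filter whenever $\varepsilon'\le\gamma\delta'/(600N^4)$.*

*Proof.* The divided differences $D_k=\frac{\mathcal T_k(z)-\mathcal T_k(y)}{z-y}$ satisfy $D_0=0$, $D_1=1$, and $D_{k+1}=2zD_k-D_{k-1}+2\mathcal T_k(y)$ for $k\ge1$. Hence

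$$D_N=\sum_{k=0}^n(2-\mathbb 1[k=0])\,\mathcal U_{n-k}(z)\,\mathcal T_k(y).$$

Take $y=1+\kappa-2t$ and $z=1+\kappa+2u^2=\cosh\varphi$, so that $\varphi\ge\theta$. The integrand of (4.3) is $2D_N/\mathcal T_N(z)$, and

$$0\le\frac{\mathcal U_{n-k}(z)}{\mathcal T_N(z)}=\frac{\sinh((N-k)\varphi)}{\sinh\varphi\,\cosh(N\varphi)}\le\frac{e^{-k\theta}}{z-1}=\frac{e^{-k\theta}}{2(\alpha^2+u^2)}.$$

Integrating gives $0\le c_k\le(2/\alpha)e^{-k\theta}$.

Now use the norm $\max_re^{r\theta}\|v_r\|$ in Fact 2.3 and in the proof of Lemma 5.1. The bounds on $a$ and $\Delta$ still hold, and Fact 2.2 gives $\|G\|\le N^2$. So Lemma 5.1 holds with $K=N^2$. The proof of Lemma 6.1 then applies from (6.2) onward, with $\delta'$ in place of $\delta$. □
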